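# Criticality in Index Coding Is as Hard as Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge of a side information graph is critical if its deletion shrinks the index coding capacity region. For every index coding problem $G_0$ with $n$ messages and every positive integer $K$, a problem with $7n+14K+17$ messages is constructed in which a designated edge is critical if and only if the broadcast rate of $G_0$ exceeds $K$. The proof determines the whole capacity region of the new problem, with and without the edge, in terms of that of $G_0$. Together with Yashfe's theorem on almost entropic matroids, this shows that no algorithm recognizes critical edges or critical graphs. Nor can an algorithm decide whether time division between two subproblems is optimal, even when a single edge joins them in each direction. The construction also yields an edge that is not critical, but whose deletion shrinks the linear capacity region over every finite field.

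## I. Introduction

Consider a sender that holds messages $x_j\in\{0,1\}^{t_j}$, indexed by a finite set $V$, and broadcasts over a noiseless link. Receiver $j\in V$ wants $x_j$ and already has $x(A_j)=(x_i: i\in A_j)$, where $A_j\subseteq V\setminus\{j\}$. This *index coding problem* is identified with its side information graph $G$, which has an edge $i\to j$ when $i\in A_j$. If $i\ne j$ and $i\notin A_j$, we say that $i$ *interferes at* $j$.

A $(\mathbf t,r)$ index code maps the messages, not necessarily linearly, to an $r$-bit index from which every receiver recovers its message without error, using its side information. The *capacity region* $\mathscr C(G)$ is the closure of the set of nonnegative tuples $\mathbf R$ with $\mathbf R\le \mathbf t/r$ for some code. The *broadcast rate* $\beta(G)$ is the reciprocal of the largest $R$ with $(R,\dots,R)\in\mathscr C(G)$.

The problem goes back to Birk and Kol [1]. Tahmasbi, Shahrasbi, and Gohari [2] raised a question that looks much easier than finding the capacity region, namely, which side information is useless. An edge $e$ is *critical* if $\mathscr C(G-e)\neq\mathscr C(G)$, and a graph is critical if all its edges are. An edge $i\to j$ is not critical if it lies on no directed cycle [2], [3], or if $A_i\subseteq A_j$ [3]. It is critical if it lies on a vertex-induced directed cycle [4]. These conditions leave cases undecided [4], and further deletion rules were given in [5]. A closely related question concerns time division between two subproblems. It is optimal when all edges between them point the same way [2], [3], and one would like to know exactly when it remains optimal otherwise.

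We show that these questions contain the capacity problem itself. From any problem $G_0$ and any integer $K\ge1$, we construct a graph $G$ with an edge $e$ such that
$$
e \text{ is critical}\quad\Longleftrightarrow\quad \beta(G_0)>K .
$$
We deduce that no algorithm decides

1. whether a given edge is critical,
2. whether a given graph is critical, or
3. whether time division is optimal for a given partition, even if one part is a single message and there is exactly one edge in each direction between the parts.

Hence no effectively enumerable collection of correct necessary conditions and sufficient conditions can settle every edge. In the sense of item 3, the one-way interaction theorem of [2], [3] cannot be extended by even one edge to a decidable exact criterion.

The source of undecidability is the theorem of Yashfe [6] on almost entropic matroids, which builds on [7]. Chen [8] recently proved that the strict inequality $\beta(G)<K$ is undecidable. Results of this kind concern a single rate point, and they do not settle criticality. To prove that an edge is *not* critical, one has to show that it is useless at all rate tuples, in a graph whose capacity region is unknown. Our main contribution, Theorem 1, is a class of problems for which this can be done, because the deletion of $e$ adds exactly one inequality to the description of the region.

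Several tools are borrowed. We pass between codes and independent sets through the fractional chromatic number characterization of [3]. The converse uses the alignment chains of Maleki, Cadambe, and Jafar [9], which Liu and Sadeghi [10] generalized. Letting random subspaces drift along such a chain is an idea from Jafar [11]. The passage from matroids to index coding in Proposition 3 adapts constructions in [9], [12], [13], and we include it only for completeness.

All logarithms are binary, and $R(S)$ stands for $\sum_{j\in S}R_j$.

## II. Mathematical Preliminaries

### A. Confusion Graphs

For a nonnegative vector $\mathbf t$, let
$$
\beta_G(\mathbf t)=\inf\{r>0:\mathbf t/r\in\mathscr C(G)\}.
$$
This function is convex, continuous, homogeneous, and nondecreasing. We have $\mathscr C(G)=\{\mathbf R\ge0:\beta_G(\mathbf R)\le1\}$ and $\beta(G)=\beta_G(1,\dots,1)\le|V|$. If $\mathbf t$ and $r>\beta_G(\mathbf t)$ are integral, concatenation of codes gives a $(\kappa\mathbf t,\kappa r)$ code for every large integer $\kappa$.

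For $T\subseteq V$, we write $\beta_T$ for the corresponding function of the subgraph induced by $T$. It is obtained from $\beta_G$ by setting the rates outside $T$ to zero. If $T$ induces no edge, then $\beta_T(\mathbf R)=R(T)$.

Two message tuples are *confusable at $j$* if they differ at $j$ and agree on $A_j$. The confusion graph $\Gamma_{\mathbf t}(G)$ joins the pairs that are confusable at some receiver [14]. It is invariant under translations. Its fractional chromatic number is therefore $2^{t(V)}/\alpha_{\mathbf t}(G)$, where $\alpha_{\mathbf t}(G)$ is its independence number [15]. The characterization in [3] gives the following.

**Lemma 1** (Arbabjolfaei and Kim [3, Prop. 1 and Th. 1]). *For every integer vector $\mathbf t\ge0$,*
$$
\beta_G(\mathbf t)\le t(V)-\log\alpha_{\mathbf t}(G).
$$
*The right-hand side is at most $r$ if a $(\mathbf t,r)$ code exists.*

### B. Alignment Chains

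Fix a $(\mathbf t,r)$ code. Let the messages $X_j$ be independent and uniform, let $Y$ be the index, and put
$$
f(S)=H(Y\mid X(V\setminus S)).
$$
Then $f$ is nondecreasing, $f(\emptyset)=0$, and $f(V)\le r$. It is submodular because
$$
f(S)=t(S)+H(X(V\setminus S)\mid Y)-H(X(V)\mid Y). \tag{1}
$$
If every element of $S$ interferes at $j$, decodability gives
$$
f(S\cup\{j\})-f(S)=t_j. \tag{2}
$$

We need the alignment chain bound with arbitrary subproblems attached to the links.

**Lemma 2.** *Let $\mathbf R\in\mathscr C(G)$.*

(a) *If $i$ interferes at every receiver in $T$, then $R_i+\beta_T(\mathbf R)\le1$.*

(b) *Suppose that $i_{h-1}$ and $i_h$ both interfere at every receiver in $T_h$, for $h=1,\dots,k$, and that $i_k$ interferes at $i_0$. Then*
$$
R_{i_0}\le\sum_{h=1}^k\bigl(1-\beta_{T_h}(\mathbf R)-R_{i_h}\bigr).
$$

*Proof:* By monotonicity and continuity, it suffices to take $\mathbf R=\mathbf t/r$ for a code. Suppose that every element of $S$ interferes at every receiver in $T$. Given $Y$ and the messages outside $S\cup T$, the possible values of $X(T)$ form an independent set in the confusion graph of the subproblem $T$. By Lemma 1,
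$$
r-f(S)\ \ge\ f(S\cup T)-f(S)=I\bigl(X(T);Y\mid X(V\setminus(S\cup T))\bigr)\ \ge\ \beta_T(\mathbf t). \tag{3}
$$
Since $f(\{i\})=t_i$, this proves (a).

For (b), let $d(i,j)=f(\{i,j\})-f(\{j\})$. By submodularity and monotonicity, $d$ satisfies the triangle inequality. By (2), $d(i_0,i_k)=t_{i_0}$. By (3), $d(i_{h-1},i_h)\le r-\beta_{T_h}(\mathbf t)-t_{i_h}$. Summing over $h$ proves (b). ∎

### C. Almost Entropic Matroids

A function on the subsets of a finite set $\Omega$ is *almost entropic* if it is a limit of functions $S\mapsto H(Z(S))$, where $(Z_i:i\in\Omega)$ are finite-valued random variables. These functions form a closed convex cone. In particular, the cone contains the conditional entropy functions $S\mapsto H(Z(S)\mid Y)$.

**Lemma 3** (Yashfe [6]). *No algorithm decides whether the rank function of a given finite matroid is almost entropic.*

**Lemma 4** (Matúš and Csirmaz [16]). *If $g$ is almost entropic, then so is its tight part*
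$$
S\mapsto g(S)-\sum_{i\in S}\bigl(g(\Omega)-g(\Omega\setminus\{i\})\bigr).
$$

**Lemma 5** (Blasiak, Kleinberg, and Lubetzky [13]). *Over any finite field, there is a homogeneous linear inequality that holds for the dimensions of sums of seven subspaces and is violated by the Fano matroid (in odd characteristic) or by the non-Fano matroid (in characteristic two).*

## III. Main Results

### A. Capacity Region of a Chain of Subproblems

Fix a problem $G_0$ with messages $u_1,\dots,u_n$ and an integer $K\ge1$. Let $N=2K$ and $m=n+N+5$. The graph $G=G(G_0,K)$ contains the following *blocks* $L_0,\dots,L_m$.

| $h$ | $L_h$ |
|---|---|
| $0$ | $\{v\}$ |
| $1,\ 2$ | $\{b_1\},\ \{b_2\}$ |
| $3$ | $\{b_1',b_2'\}$ |
| $4,\dots,n+2$ | $\{d_1\},\dots,\{d_{n-1}\}$ |
| $n+3,\dots,m-3$ | $\{c_1\},\dots,\{c_N\}$ |
| $m-2$ | $\{c_1',\dots,c_N'\}$ |
| $m-1$ | $\{u_1,\dots,u_n\}$ |
| $m$ | $\{w\}$ |

The block $L_{m-1}$ induces $G_0$. Every other block induces no edge, so its members interfere at one another. Apart from this, every receiver knows all the other messages, with the following exceptions.

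- *Connectors.* For $1\le h\le m$, an additional message $p_h$ interferes at every receiver in $L_{h-1}\cup L_h$, except that $p_m$ does not interfere at $w$.
- *Probes.* The messages $v$, $b_i$, and $c_i$ are called probes. A probe $a$ interferes at every receiver in its *target* $T_a$, where
$$
T_v=\{w\},\qquad T_{b_i}=L_3\setminus\{b_i'\},\qquad T_{c_i}=L_{m-2}\setminus\{c_i'\}.
$$
- *Taps.* Put $\tau(p_{i+3})=u_i$ for $1\le i\le n$, and $\tau(p_m)=w$. For these connectors $p$, the *tap* $\tau(p)$ interferes at $p$.
- *Guards.* For each connector $p$ and each block vertex $j$ at which $p$ interferes, there is an additional message $q=q(p,j)$. Message $j$ interferes at $q$, and $q$ interferes at $p$. The guards are needed only for Proposition 1.

There are $2n+2N+5$ block vertices, $m$ connectors, and $4n+4N+7$ guards, for a total of $7n+14K+17$ messages. The designated edge is
$$
e=(p_m\to w).
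$$
Thus $G-e$ differs from $G$ only in that $p_m$ also interferes at $w$.

For a rate tuple $\mathbf R$, define the *loads* and *slacks*
$$
\ell_h=\beta_{L_h}(\mathbf R),\qquad s_h=1-\ell_h-R_{p_h}.
$$
The load $\ell_{m-1}$ is determined by $\mathscr C(G_0)$. Every other load is the sum of the rates in its block.

**Theorem 1.** *The capacity region of $G-e$ consists of the tuples $\mathbf R\ge0$ such that*
$$
\begin{align}
R_i+R_j&\le1 &&\text{whenever $i$ interferes at $j$ in $G$}, \tag{4}\\
R_{p_h}+\max\{\ell_{h-1},\ell_h\}&\le1 &&\text{for } 1\le h\le m, \tag{5}\\
R_a+R(T_a)&\le1 &&\text{for every probe } a, \tag{6}\\
R_a&\le R(L_k\setminus T_a)+\sum_{i=h+1}^{k}s_i &&\text{for every probe } a, \tag{7}
\end{align}
$$
*where in (7) the indices $h<k$ are defined by $L_h=\{a\}$ and $T_a\subseteq L_k$. The capacity region of $G$ is described by the same inequalities, with (7) omitted for $a=v$.*

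In other words, deleting $e$ imposes the single additional constraint
$$
R_v\le s_1+\dots+s_m. \tag{8}
$$

*Proof: Necessity (converse).* Inequalities (4)–(6) follow from Lemma 2(a). For $R_{p_m}+\ell_m\le1$, we use that $w$ interferes at $p_m$. For (7), apply Lemma 2(b) to the messages $a,p_k,p_{k-1},\dots,p_{h+1}$ and the receiver sets $T_a,L_{k-1},\dots,L_{h+1}$. The first summand is $R(L_k\setminus T_a)+s_k$, and the others are $s_{k-1},\dots,s_{h+1}$. The edge $e$ breaks this chain only when $a=v$.

*Sufficiency (achievability).* Each of (4)–(7) can be rearranged to bound a nondecreasing homogeneous continuous function of $\mathbf R$ by a positive integer. It therefore suffices to treat $\mathbf R=\mathbf t/r$, with $\mathbf t$ and $r$ integral and all the inequalities strict.

For the rest of the proof, $\ell_h$ and $s_h=r-\ell_h-t_{p_h}$ denote integers. We take $\ell_h=t(L_h)$ for $h\ne m-1$, and we choose $\ell_{m-1}$ larger than the weighted broadcast rate $\beta_{L_{m-1}}(\mathbf t)$. After multiplying $\mathbf t$ and $r$ by a common factor, we can do so while keeping the inequalities strict, with $\mathbf R$ and $1$ replaced by $\mathbf t$ and $r$.

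Let $\mathbb F$ be the field with $Q=2^\kappa$ elements, and let $x_j\in\mathbb F^{t_j}$. For large $\kappa$, there is an index code $\phi_{m-1}$ for $G_0$ with values in $\mathbb F^{\ell_{m-1}}$. For the other blocks, let $\phi_h$ concatenate the messages. Every $\phi_h$ separates two inputs that differ in exactly one message.

We call an event *typical* if its probability is $1-O(1/Q)$ as $\kappa\to\infty$. If $U$ and $W$ are subspaces of $\mathbb F^r$, then $U$ together with $k$ independent uniform vectors of $W$ typically spans a space of dimension
$$
\min\{\dim U+k,\ \dim(U+W)\}. \tag{9}
$$
We use this fact a bounded number of times.

*Step 1: Interference spaces.* Let $W_0$ be spanned by $r-\ell_0$ uniform vectors of $\mathbb F^r$. Given $W_{h-1}$, draw the $t_{p_h}$ columns of a matrix $M_{p_h}$ uniformly from $W_{h-1}$. Let $W_h$ be spanned by these columns and $s_h$ new uniform vectors of $\mathbb F^r$. For the problem $G$, make one exception and let $W_m$ be spanned by $r-\ell_m$ new uniform vectors.

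By (5) and (9), typically every $M_{p_h}$ is injective and every $W_h$ has codimension $\ell_h$. If a connector $p$ interferes at a receiver in $L_h$, then the columns of $M_p$ lie in $W_h$.

Let $\delta_{h,k}$ be the codimension of $W_h+W_k$. Outside the exceptional case, two applications of (9) show that typically, for $k>h$,
$$
\delta_{h,k}=\max\{0,\ \delta_{h,k-1}-s_k,\ \ell_h+\ell_k-r\}.
$$
We have $\delta_{h,h}=\ell_h$, and $\ell_{k-1}-s_k\le\ell_k$ by (5). Induction on $k$ gives
$$
\delta_{h,k}=\max\Bigl\{0,\ \ell_h-\sum_{i=h+1}^k s_i,\ \ell_h+\ell_k-r\Bigr\}. \tag{10}
$$
In the exceptional case, typically $\delta_{0,m}=0$ by (6).

*Step 2: Signal matrices.* For every block $L_h$ that is not a probe, draw an independent uniform $r\times\ell_h$ matrix $E_h$. Typically $E_h$ is injective modulo $W_h$.

Consider a probe with $L_h=\{a\}$ and $T_a\subseteq L_k$. Let $U_a$ be spanned by $W_k$ and the columns of $E_k$ that belong to the messages in $L_k\setminus T_a$. By (6), (7), and (10), or by the exceptional case, typically $\delta_{h,k}\le t(L_k\setminus T_a)$. Hence typically $W_h+U_a=\mathbb F^r$. Draw the $t_a$ columns of a matrix $M_a$ uniformly from $U_a$. Typically $M_a$ is injective modulo $W_h$. Note that the matrices $M_a$ depend on $E_k$ only for $k\in\{3,m-2\}$, and that these two blocks contain no tap.

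*Step 3: Encoding.* For a connector $p$, let $y_p$ be the sum of the messages that interfere at $p$, each padded with zeros to the length of the longest. Write $y_p=(y_p^1,y_p^2)$, where $y_p^1$ consists of the first $t_{\tau(p)}$ symbols and is empty if $p$ has no tap. Put $\tilde x_j=y_p^1$ if $j=\tau(p)$, and $\tilde x_j=x_j$ for all other block vertices. Both $y_p^2$ and $\tilde x_j-x_j$ depend on guard messages only.

With independent uniform matrices $F_p$ having $r$ rows, the index is
$$
Y=\sum_{h}E_h\,\phi_h(\tilde x(L_h))+\sum_a M_ax_a+\sum_p\bigl(M_px_p+F_p\,y_p^2\bigr), \tag{11}
$$
where the sums run over the nonprobe blocks, the probes, and the connectors. Call a message tuple *bad at $j$* if some tuple confusable with it at $j$ has the same index.

*Step 4: Receivers in blocks.* A receiver $j\in L_h$ knows all guard messages. It can remove every term of (11) except those of its own block, of the connectors that interfere at it, and of the probes that target it. Reduction modulo $W_h$ removes the connector terms. On the typical event, it then decodes as follows.

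- If $j$ is a probe, only $M_jx_j$ remains, and this determines $x_j$.
- If $h=m-1$, the receiver obtains $\phi_{m-1}(\tilde x(L_{m-1}))$. It can compute $\tilde x_i$ for all $i\in A_j\cap L_{m-1}$, so it decodes $\tilde x_j$ and then $x_j$.
- In the remaining blocks, every probe term at $j$ lies in the span of $W_h$ and the columns of $E_h$ that do not belong to $j$. Hence $\tilde x_j$, and with it $x_j$, is determined.

So typically no tuple is bad at a block receiver.

*Step 5: Connectors and guards.* Fix a tuple $x$. We first record what happens when a change of $x$ alters $y_p$ and leaves fixed all messages other than $\tau(p)$ in the block $L_h$ that contains $\tau(p)$. If $y_p^2$ changes, then $F_py_p^2$ changes by a uniform vector. Otherwise exactly one input of $\phi_h$ changes, so $E_h\phi_h$ changes by a uniform vector. If all other changes in (11) are independent of $F_p$ and $E_h$, the index stays the same with probability $Q^{-r}$. For a connector without a tap, only the first case occurs.

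Consider the tuples confusable with $x$ at a connector $p$. Their indices depend only on the pair $(x_p,y_p)$, which takes at most $Q^{r-1}$ values by (4). If $y_p$ is unchanged, the index changes whenever $M_p$ is injective. If $y_p$ changes, the observation above applies, since $M_p$ is independent of $F_p$ and $E_h$. By the union bound, $x$ is bad at $p$ with probability $O(1/Q)$.

Now consider a guard $q=q(p,j)$. At most $Q^{t_q+t_j}\le Q^{r-1}$ tuples are confusable with $x$ at $q$, and each of them changes $y_p$. The only further term of (11) that can change is the term of the block containing $j$. That block does not contain $\tau(p)$, and by Step 2 its term is independent of $F_p$ and $E_h$. Hence $x$ is bad at $q$ with probability at most $1/Q$.

*Step 6: Removing the error.* For large $\kappa$, some realization makes at least half of the tuples bad at no receiver. Among these, the tuples with the most frequent index form an independent set of the confusion graph, of size at least $Q^{t(V)-r}/2$. By Lemma 1, the weighted broadcast rate at $\kappa\mathbf t$ is at most $\kappa r+1$. Letting $\kappa\to\infty$ shows that $\mathbf t/r$ is in the capacity region. ∎

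### B. Criticality via the Broadcast Rate

It remains to determine when (8) follows from the other inequalities. A tuple can violate (8) only if its loads never drop by much along the chain. The probes then force the loads to grow by a factor of about $N$, while the taps bound every rate in $G_0$ by a load reached before that growth. Thus $G_0$ must have a large load with small individual rates.

**Theorem 2.** *For every problem $G_0$ and every integer $K\ge1$, the edge $e$ is critical in $G(G_0,K)$ if and only if $\beta(G_0)>K$.*

*Proof: Necessity.* Suppose that $\mathbf R\in\mathscr C(G)$ violates (8). Put
$$
D_h=\sum_{i>h}s_i,\qquad \pi_h=\ell_h-D_h .
$$
By (5), the sequence $D_h$ is nonnegative and nonincreasing, and
$$
\pi_h-\pi_{h-1}=1-R_{p_h}-\ell_{h-1}\ge0 .
$$
The violation of (8) means that $\pi_0>0$.

For a probe in $L_h$ whose target is $L_k\setminus\{j\}$, inequality (7) reads
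$$
R_j\ge\pi_h+D_k. \tag{12}
$$
Applying (12) to $b_1$ and $b_2$ gives $\ell_3\ge2(\pi_0+D_3)$, and hence $\pi_3>D_3$. Let $\pi=\pi_{n+3}$, so that $\pi>D_3\ge0$.

Every $u_i$ is the tap of a connector $p_h$ with $4\le h\le n+3$. By (4),
$$
R_{u_i}\le1-R_{p_h}=\pi_h+D_{h-1}\le\pi+D_3<2\pi .
$$
Applying (12) to $c_1,\dots,c_N$ gives $\ell_{m-2}\ge N(\pi+D_{m-2})$, and hence $\pi_{m-2}\ge N\pi$. Therefore
$$
2K\pi\le\pi_{m-1}\le\ell_{m-1}\le\beta(G_0)\max_iR_{u_i}<2\pi\,\beta(G_0),
$$
which proves that $\beta(G_0)>K$.

*Sufficiency.* Suppose that $\beta:=\beta(G_0)>K$. Let
$$
\sigma=\frac1{2n+1},\qquad \gamma=\sigma\min\{2,\beta/K\},
$$
so that $\sigma<\gamma\le2\sigma$. Assign the following rates.

| Messages | Rate |
|---|---|
| $v,\ b_i,\ b_i'$ | $\sigma$ |
| $d_i,\ u_i$ | $2\sigma$ |
| $c_i,\ c_i'$ | $\gamma$ |
| $w$ | $2\sigma\beta$ |
| $p_h$ | $1-\max\{\ell_{h-1},\ell_h\}$ |
| guards | $0$ |

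The loads are, in order,
$$
\sigma,\ \sigma,\ \sigma,\quad 2\sigma,\dots,2\sigma,\quad \gamma,\dots,\gamma,\quad N\gamma,\quad 2\sigma\beta,\ 2\sigma\beta .
$$
We have $N\gamma\le2\sigma\beta\le1-\sigma$. Thus all rates are nonnegative, and (5) and (6) hold. The tap constraints in (4) hold with equality. The other instances of (4) follow from (5), (6), and the vanishing of the guard rates. Inequality (7) holds for $b_i$ and $c_i$ because $R_{b_i}=R_{b_i'}$ and $R_{c_i}=R_{c_i'}$. Hence $\mathbf R\in\mathscr C(G)$.

The loads can decrease only at $h=n+3$. Therefore
$$
s_1+\dots+s_m=2\sigma-\gamma<\sigma=R_v,
$$
and (8) fails. ∎

Theorem 2 extends from the symmetric rate to any nonzero rational tuple $\mathbf t/K$ with $\mathbf t\ge0$ integral. Replace each vertex $u$ of $G_0$ by $t_u$ pairwise nonadjacent copies that have the neighbors of $u$. The resulting graph $G_0'$ has $\Gamma_{(k,\dots,k)}(G_0')=\Gamma_{k\mathbf t}(G_0)$ for every $k$, so $\beta(G_0')=\beta_{G_0}(\mathbf t)$. Consequently, $\mathbf t/K\in\mathscr C(G_0)$ if and only if $e$ is not critical in $G(G_0',K)$.

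We next turn from one edge to the whole graph.

**Proposition 1.** *If $G_0$ is critical, then $G(G_0,K)$ is critical if and only if $\beta(G_0)>K$.*

*Proof:* By Theorem 2, it suffices to assume that $\beta(G_0)>K$ and to show that every edge other than $e$ is critical.

The edges inside $L_{m-1}$ are critical, as is seen by setting all other rates to zero. Edges on vertex-induced directed cycles are critical [4, Th. 1]. This covers the bidirectional edges and the triangles $j\to p\to q(p,j)\to j$. Every remaining edge is the reverse of a probe or tap interference, and there are three cases.

*The edge $w\to v$.* After its deletion, $w$ interferes at $v$. Apply Lemma 2(b) to the messages $p_m,p_{m-1},\dots,p_1,w$ and the receiver sets $L_{m-1},\dots,L_0$. The resulting inequality is (8), which fails on $\mathscr C(G)$ by Theorem 2.

*An edge $c_k'\to c_i$ with $k\ne i$.* Give rate $1/N$ to all $c_j$ and $c_j'$, rate $1-1/N$ to the connectors between consecutive $c_j$, and rate zero to everything else. This tuple lies in $\mathscr C(G)$ by Theorem 1.

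After the deletion, $c_k'$ interferes at $c_i$. Apply Lemma 2(b) to the messages $c_k,c_k'$, followed by the connectors on the way from $c_i$ to $c_k$. The first receiver set is $T_{c_k}$, and the others are the successive probes on that way, starting with $c_i$. Every summand vanishes, which gives the contradiction $1/N\le0$. The edges $b_k'\to b_i$ are treated in the same way, with $2$ in place of $N$.

*An edge $p_h\to u$ with $u=\tau(p_h)$ and $4\le h\le n+3$.* Give rate $1/2$ to $u$, $c_2'$, $p_{m-1}$, the connectors $p_h,\dots,p_{n+3}$, and the vertices of $L_h,\dots,L_{n+3}$. Give rate zero to everything else. Inequalities (4)–(6) hold. The only probe with positive rate is $c_1$, and it satisfies (7) because $s_{n+4}=1$. So the tuple lies in $\mathscr C(G)$.

After the deletion, $p_h$ interferes at $u$. Apply Lemma 2(b) to the messages $c_1,p_{m-1},p_h,\dots,p_{n+3}$ and the receiver sets $\{c_2'\},\{u\},L_h,\dots,L_{n+2}$. Again every summand vanishes, which gives $1/2\le0$. ∎

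Now let $G$ be any problem whose vertices are partitioned into subproblems $G_1$ and $G_2$. Time division is *optimal* if
$$
\beta_G(\mathbf R_1,\mathbf R_2)=\beta_{G_1}(\mathbf R_1)+\beta_{G_2}(\mathbf R_2)
$$
for all $\mathbf R_1,\mathbf R_2\ge0$. This is the form of the capacity region in [3, Th. 2].

**Proposition 2.** *Let $e=(i\to j)$ be an edge of any graph $G$. Form $G^+$ from $G-e$ by adding a vertex $z$ and the two edges $i\to z$ and $z\to j$. Then time division between $G-e$ and $\{z\}$ is optimal for $G^+$ if and only if $e$ is not critical in $G$.*

*Proof:* On an independent set of $\Gamma_{(\mathbf t,t_z)}(G^+)$, the message $x_z$ is a function of $x_i$. Dropping $x_z$ is therefore injective, and its image is independent in $\Gamma_{\mathbf t}(G)$. By Lemma 1, every $((\mathbf t,t_z),r)$ code for $G^+$ has $r\ge\beta_G(\mathbf t)+t_z$. Hence
$$
\beta_G(\mathbf R)+R_z\ \le\ \beta_{G^+}(\mathbf R,R_z)\ \le\ \beta_{G-e}(\mathbf R)+R_z .
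$$
When $t_z=t_i$, a code for $G$ followed by $x_i\oplus x_z$ is a code for $G^+$. So the first inequality is an equality when $R_z=R_i$. It follows that the second is always an equality if and only if $\beta_G=\beta_{G-e}$. ∎

### C. Undecidability via Matroids

Let $M$ be a matroid without coloops on a nonempty set $\Omega$. Let $\rho$ be its rank function, and let
$$
\rho^*(S)=|S|+\rho(\Omega\setminus S)-\rho(\Omega)
$$
be that of its dual $M^*$. Put $K=\rho^*(\Omega)\ge1$.

Define a problem $G_M$ whose vertices are the pairs $(i,F)$, where $F$ is a flat of $M^*$ and $i\in\Omega\setminus F$. A vertex $(j,F')$ interferes at $(i,F)$ if and only if $j\in F$. Let $V_S$ be the set of vertices with first coordinate in $S$. Every $V_{\{i\}}$ is nonempty, since $M^*$ has no loops.

**Proposition 3.** *We have $\beta(G_M)\le K$ if and only if $\rho$ is almost entropic.*

*Proof: Necessity.* For $\epsilon>0$, take a code with all message lengths equal to $t$ and with $r\le(K+\epsilon)t$. Put $g(S)=f(V_S)/t$.

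By (2), $g(F\cup\{i\})-g(F)\ge1$ for every vertex $(i,F)$. By submodularity, $g(S\cup\{i\})-g(S)\ge1$ whenever $i$ lies outside the closure of $S$ in $M^*$. Thus $g-\rho^*$ is nondecreasing. It vanishes at $\emptyset$ and is at most $\epsilon$ at $\Omega$, so
$$
\rho^*\le g\le\rho^*+\epsilon. \tag{13}
$$
As $\epsilon\to0$, it follows that
$$
\frac1tH(X(V_S)\mid Y)=|V_S|+g(\Omega\setminus S)-g(\Omega)\ \longrightarrow\ \rho(S)+|V_S|-|S| .
$$
The limit is almost entropic. Its tight part is $\rho$, because $M$ has no coloops. Lemma 4 completes this direction.

*Sufficiency.* Take random variables with a rational joint distribution and $|H(Z(S))-\rho(S)|\le\epsilon$ for all $S$. For a large $k$ that clears the denominators, let $\mathcal T$ be the set of length-$k$ sequences with exactly this joint type. Then $|\mathcal T|\ge2^{k(\rho(\Omega)-2\epsilon)}$. Each component $z_i$ takes at most $2^{kH(Z_i)}$ values, which we identify with binary strings of length $t=\lceil k(1+\epsilon)\rceil$.

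For a vertex $(i,F)$, let $A=\Omega\setminus(F\cup\{i\})$. Since $\rho^*(F\cup\{i\})=\rho^*(F)+1$, we have $\rho(A\cup\{i\})=\rho(A)$. Hence $H(Z_i\mid Z(A))\le2\epsilon$, and each value of $z(A)$ is compatible with at most $2^{2\epsilon k}$ values of $z_i$ in $\mathcal T$. Number these values, and classify the elements of $\mathcal T$ by the numbers they receive at all $n$ vertices of $G_M$. The largest class $\mathcal S$ has size at least $2^{-2\epsilon kn}|\mathcal T|$. Within $\mathcal S$, the tuple $z(A)$ determines $z_i$ for every vertex $(i,F)$.

Consider the message tuples for which $\bigl(\bigoplus_Fx_{(i,F)}:i\in\Omega\bigr)\in\mathcal S$. Two tuples confusable at $(i,F)$ have the same sums on $A$ and different sums at $i$. So this set is independent. It contains a fraction $|\mathcal S|2^{-t|\Omega|}$ of all tuples, and Lemma 1 gives
$$
t\,\beta(G_M)\le t|\Omega|-k\bigl(\rho(\Omega)-2\epsilon-2\epsilon n\bigr).
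$$
Letting $k\to\infty$ and then $\epsilon\to0$ yields $\beta(G_M)\le|\Omega|-\rho(\Omega)=K$. ∎

**Theorem 3.** *Each of the following problems is undecidable.*

(a) *Given a side information graph and an edge, is the edge critical?*

(b) *Given a side information graph, is it critical?*

(c) *Given a side information graph partitioned into $G_1$ and $G_2$, where $G_2$ is a single vertex and exactly one edge joins the parts in each direction, is time division optimal?*

*Proof:* Deleting the coloops of a matroid does not affect whether it is almost entropic, and the empty matroid is almost entropic. By Lemma 3 and Proposition 3, no algorithm decides whether $\beta(G_0)\le K$, given $G_0$ and $K$. Theorem 2 now gives (a), and Proposition 2 gives (c).

For (b), we claim that $\beta(G_0)\le K$ if and only if $G_0$ has a spanning subgraph $G_0'$ such that $G_0'$ is critical and $G(G_0',K)$ is not. Deleting noncritical edges of $G_0$ one at a time leads to a critical subgraph with the same broadcast rate, and every spanning subgraph satisfies $\beta(G_0')\ge\beta(G_0)$. The claim therefore follows from Proposition 1. An algorithm for (b) would decide whether $\beta(G_0)\le K$ by examining the finitely many spanning subgraphs. ∎

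### D. Criticality for Linear Codes

Fix a finite field $\mathbb F_0$. The *linear capacity region* is defined by codes in which the messages and the index are vectors over $\mathbb F_0$, of any lengths, and the encoder is linear. Let $\lambda_G(\mathbf t)$ and $\lambda(G)$ be the linear counterparts of $\beta_G(\mathbf t)$ and $\beta(G)$.

**Theorem 4.** *Theorems 1 and 2 hold for linear codes over any finite field, with $\lambda$ in place of $\beta$. There is a graph with an edge that is not critical, but whose deletion shrinks the linear capacity region over every finite field.*

*Proof:* Measure lengths and entropies in symbols of $\mathbb F_0$. For a linear code, $f(S)$ is the dimension of the span of the encoder columns that belong to $S$. In the setting of (3), set the messages outside $S\cup T$ to zero and reduce the index modulo this span. The result is a linear code for the subproblem $T$ of length $f(S\cup T)-f(S)$. Thus Lemma 2, and with it the converse of Theorem 1, holds with $\lambda$.

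For achievability, take $\mathbb F$ to be the extension of $\mathbb F_0$ of degree $\kappa$, and take $\phi_{m-1}$ to be $\mathbb F_0$-linear. Then (11) is $\mathbb F_0$-linear, so either every tuple is bad at a given receiver or none is. Steps 1–5 therefore give a linear code without errors. The proof of Theorem 2 is unchanged.

Now let $M^*$ be the direct sum of the Fano and non-Fano matroids, so that $K=6$. Each of the two summands of $M$ is representable over some finite field, so $\rho$ is almost entropic. By Proposition 3, $\beta(G_M)\le6$.

If $\lambda(G_M)\le6$ over some finite field, then (13) expresses $\rho^*$ as a limit of scaled dimension functions of subspaces over that field. This contradicts Lemma 5. Hence $\lambda(G_M)>6$ over every finite field, and the edge $e$ of $G(G_M,6)$ has the stated properties. ∎
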